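# SEPARATION OF PARTITION INEQUALITIES IN ALMOST-LINEAR TIME

Claude

*Autonomous unpublished manuscript*

Let $G$ be a graph with $n$ nodes and edge weights $x\ge 0$. Baïou, Barahona, and Mahjoub separated the partition inequalities $x(\delta(S_1,\ldots,S_p))\ge ap+b$, $p\ge2$, with $O(n^3)$ minimum cut computations. We give a randomized algorithm that takes almost-linear time, for every fixed ratio $b/a$ and polynomially bounded integer data. The new case is $-a<b<0$, where the trivial partition must be excluded and the greedy algorithm does not apply. We construct a random ordering of the nodes and a laminar family associated with it. If some inequality is violated, then with probability $n^{-o(1)}$ this family contains all classes but one of a most violated partition. A minimum cut in a directed graph then gives such a partition.

**1. Introduction.** Let $G=(V,E)$ be a simple graph with weights $x(e)\ge0$, and put $n=|V|\ge 2$, $m=|V|+|E|$. For a partition $P$ of $V$, let $\delta(P)$ be the set of edges that join different classes. We consider the *partition inequalities*

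$$x(\delta(P))\ge a|P|+b\qquad\text{for all }P\text{ with }|P|\ge2, \tag{1.1}$$

where $a>0$. To *separate* them is to find one that $x$ violates, or to report that there is none. Once the data are divided by $a$, a most violated inequality corresponds to a solution of the *multicut problem*

$$\text{minimize } x(\delta(P))-|P|\quad\text{subject to } |P|\ge2. \tag{1.2}$$

There are three cases. If $b\ge0$, the inequalities with two classes imply the others, and a minimum cut suffices.

If $b\le-a$, the trivial partition $\{V\}$ satisfies the inequality, so the condition $|P|\ge2$ can be dropped. Cunningham (1985) solved this case with $|E|$ minimum cuts, and Barahona (1992) with $n$. An almost-linear bound follows from the recent work of Chandrasekaran and Sagar (2026).

The case $-a<b<0$ includes the inequalities of Chopra (1994) for $k$-edge connected subgraphs and the orientation conditions of Frank (1980). Here the condition $|P|\ge2$ is essential. Baïou, Barahona, and Mahjoub (2000) wrote (1.2) as the minimization of a symmetric submodular function and applied the algorithm of Queyranne (1998). Their bound of $O(n^3)$ minimum cuts is the best published one that we know for general graphs. With the present flow algorithms it amounts to $n^3m^{1+o(1)}$ time. We remove the factor $n^3$.

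THEOREM 1.3. *Fix $\eta\in(0,1]$. Let $x$, $a$, $b$ be integral and bounded in absolute value by a polynomial in $n$, with $b\le-\eta a$ or $b\ge0$. Then inequalities* (1.1) *can be separated in time $m^{1+o(1)}$ by a randomized algorithm that is correct with high probability. If $b\le -\eta a$, the inequality found is a most violated one.*

Every fixed ratio $b/a$ satisfies this hypothesis for some $\eta$. For the multicut problem we obtain the following.

THEOREM 1.4. *Fix $\eta\in(0,1]$. Let the weights be rational, with a common denominator and numerators bounded by a polynomial in $n$. In time $m^{1+o(1)}$ one can find, with high probability, a partition whose value in* (1.2) *exceeds the optimum by at most $\eta$, and which is optimal unless the optimum lies in the interval $(-\eta,0)$.*

The term $o(1)$ depends on $\eta$. We do not obtain an exact almost-linear algorithm for (1.2) when its optimum is negative but arbitrarily close to zero.

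The idea is the following. The greedy algorithm for $b\le-a$ inserts the nodes one at a time, and merges them into larger and larger sets. When the trivial partition is its optimum, it ends by merging everything. We show that, for a suitable order of insertion, it first builds all classes but one of a solution of (1.2). The main work is to find such an order without knowing the solution.

Section 2 collects what we need about the case $b\le-a$. In §3 we prove the two theorems from two auxiliary results. The first one, on optimizing over a laminar family, is proved in §4. The second one, the construction of the ordering, occupies §§5 and 6. Section 7 contains applications.

**2. The case $b\le-1$.** From now on $a=1$, the weights are as in Theorem 1.4, and edges of weight zero have been deleted. We write $E(X)$ for the set of edges inside $X$, $x(X:Y)$ for the weight of the edges between disjoint sets $X$ and $Y$, and $d(X)$ for the weight of the cut $\delta(X)$. The *volume* of $X$ is $\operatorname{vol}(X)=\sum_{v\in X}d(\{v\})$. A graph is *$\theta$-edge connected* if all its cuts have weight at least $\theta$. Parallel edges created by contraction are kept.

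For $\theta>0$, a nonempty set $Z$ is *$\theta$-strong* if every partition $Q$ of $Z$ satisfies $x(\delta(Q))\ge\theta(|Q|-1)$ in $G[Z]$. We say *strong* when $\theta=1$. A $\theta$-strong graph is $\theta$-edge connected, and it remains $\theta$-strong under contraction. The following facts are well known.

LEMMA 2.1. *The maximal $\theta$-strong sets form a partition $Q$ of $V$ that minimizes $x(\delta(Q))-\theta|Q|$. It satisfies*

$$x(\delta(Q))\le\theta(|Q|-1). \tag{2.2}$$

*It does not change if we contract a $\theta$-strong set, or delete an edge of $\delta(Q)$.*

PROOF. Take a minimizer $Q$ with as few classes as possible. Each class is $\theta$-strong, since otherwise we could split it and improve $Q$. If a $\theta$-strong set meets $j\ge2$ classes, then merging them removes weight at least $\theta(j-1)$ from $\delta(Q)$, contrary to the choice of $Q$. So the classes are the maximal $\theta$-strong sets. Comparison with $\{V\}$ gives (2.2). After the contraction, $Q$ is still a minimizer with the fewest classes. After the deletion, its classes are still $\theta$-strong, and no new set has become so. □

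We call these sets the *$\theta$-strong components*. Let $\rho(e)$ be the largest $\theta$ such that the ends of $e$ lie in one $\theta$-strong component. The numbers $\rho(e)$ give the components for every $\theta$. They are the cut ratios in the *canonical cut hierarchy* of $G$. If $G$ is connected, the vector of *ideal loads* $x(e)/\rho(e)$ belongs to the spanning tree polytope; see Thorup (2008) and Cen et al. (2025).

We use four algorithms, all for polynomially bounded integer weights. The first three may be randomized and are correct with high probability. A graph is a *$\phi$-expander* if $d(X)\ge\phi\min\{\operatorname{vol}(X),\operatorname{vol}(V\setminus X)\}$ for all $X$.

(A) A maximum $s$–$t$ flow and a minimum $s$–$t$ cut can be found in time $m^{1+o(1)}$ (Chen et al. 2022).

(B) A global minimum cut of a directed graph can be found in time $m^{1+o(1)}$ (Fleischmann et al. 2026).

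(C) The canonical cut hierarchy, and hence all $\rho(e)$, can be found in time $m^{1+o(1)}$ (Chandrasekaran and Sagar 2026).

(D) There is an integer $L=n^{o(1)}$ with the following property. Given $\psi\in(0,1)$ and a graph of volume $M$ with at most $n$ nodes and $m'$ edges, one can find deterministically, in time $m'n^{o(1)}$, a partition $Q$ with $x(\delta(Q))\le\psi M$ whose classes induce $(\psi/L)$-expanders (Li and Saranurak 2021).

In every call below, the data become polynomially bounded integers after scaling. Calls to (A) or (C) at the same depth of a recursion are combined into one call of size $\Theta(m)$. For (A) the networks share their source and sink. For (C) we identify one node from each connected graph, which does not change $\rho$. Thus small subproblems need no separate treatment of running time or error probability.

If $G$ is not strong, its strong components form a nontrivial partition. By Lemma 2.1 this partition solves (1.2), and (C) finds it. If $G$ is strong, no inequality with $b\le-1$ is violated. From now on we assume that $G$ is strong.

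**3. The case $b>-1$.** Define the *excess* of a partition by

$$\sigma(P)=x(\delta(P))-(|P|-1).$$

Let $\sigma^*\ge0$ be its minimum over the partitions with $|P|\ge2$, so that the optimum of (1.2) is $\sigma^*-1$.

Fix a node $r$, and consider an ordering $v_1=r,v_2,\ldots,v_n$ of $V$. Put $U_i=\{v_i,\ldots,v_n\}$. Let $\mathscr L$ consist of the singletons of $V\setminus\{r\}$ and the strong components of the graphs $G[U_i]$, $i\ge2$. Each component of $G[U_{i+1}]$ lies in one of $G[U_i]$, so $\mathscr L$ is laminar.

Let $S$ be a nonempty subset of $V\setminus\{r\}$, and let $v_i$ be its first node. The *exposure* of $S$ is $x(S:V\setminus U_i)$. This is the weight between $S$ and the nodes that precede all of $S$.

LEMMA 3.1. *Let $P=\{V_1,\ldots,V_p\}$ be a solution of* (1.2) *with as few classes as possible, where $r\in V_1$. If the exposure of $S=V\setminus V_1$ is greater than $\sigma^*$, then $V_2,\ldots,V_p\in\mathscr L$.*

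PROOF. Every class of $P$ is strong, since otherwise splitting it would decrease the excess. Let $v_i$ be the first node of $S$. Then $V_2,\ldots,V_p\subseteq U_i$, and it is enough to show that no strong set $Z\subseteq U_i$ meets two classes.

Suppose that $Z$ meets $j\ge2$ classes. Then $x(\delta(P)\cap E(Z))\ge j-1$. If $j<p$, merging these classes gives a nontrivial partition with fewer classes and no larger excess, a contradiction. If $j=p$, notice that the edges between $S$ and $V\setminus U_i$ belong to $\delta(P)$ and not to $E(Z)$. Hence $x(\delta(P))>p-1+\sigma^*$, again a contradiction. □

The next two results are proved in §4 and §6, respectively.

LEMMA 3.2. *Given the ordering, consider the nontrivial partitions in which every class not containing $r$ belongs to $\mathscr L$. One of minimum excess can be found in time $m^{1+o(1)}$, with high probability.*

THEOREM 3.3. *Fix $\eta\in(0,1]$, and let $G$ be strong. After a preprocessing that takes time $m^{1+o(1)}$ and succeeds with high probability, one can sample in time $m^{1+o(1)}$ an ordering that starts at $r$ and has the following property. For every nonempty $S\subseteq V\setminus\{r\}$, the exposure of $S$ is greater than $1-\eta$ with probability at least $q$. Here $q=n^{-o(1)}$ is known and does not depend on $S$.*

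**Algorithm 1.**

Step 0. If $G$ is not strong, return its strong components.

Step 1. Sample $\Theta(q^{-1}\log n)$ independent orderings as in Theorem 3.3.

Step 2. Apply Lemma 3.2 to each of them. Also find a minimum cut of $G$.

Step 3. Return the best of the partitions found.

PROOF OF THEOREMS 1.3 AND 1.4. The running time is $m^{1+o(1)}$, and Step 0 was justified in §2. Let $G$ be strong. If the optimum of (1.2) is at most $-\eta$, then $\sigma^*\le1-\eta$. With high probability one of the orderings satisfies the hypothesis of Lemma 3.1, and Step 2 finds an optimal partition.

Let $\lambda$ be the weight of a minimum cut. Every nontrivial partition satisfies $x(\delta(P))\ge\lambda|P|/2$. So if $\lambda\ge2$, a minimum cut is optimal for (1.2). If $\lambda<2$, its value $\lambda-2$ is negative, and hence is within $\eta$ of an optimum that lies in $(-\eta,0)$. This proves Theorem 1.4.

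If $b\le-\eta$ and some inequality (1.1) is violated, then the optimum is less than $-\eta$, so we find a most violated inequality. If $b\ge0$, then either the minimum cut violates (1.1), or $x(\delta(P))\ge(2+b)|P|/2\ge|P|+b$ for all nontrivial $P$. □

**4. Minimizing over the laminar family.** Here we prove Lemma 3.2.

We first compute $\mathscr L$, by the bisection method that Tarjan (1983) used for strongly connected components. Let $G_i=(V,E(U_i))$, with $U_{n+1}=\emptyset$. Let $\tau(e)$ be the largest $i$ such that the ends of $e$ lie in one strong component of $G_i$. It exists because $G_1=G$ is strong.

A subproblem $[l,u]$ consists of the edges with $l\le\tau(e)\le u$, with the strong components of $G_{u+1}$ contracted and isolated nodes dropped. We start with $[1,n]$. If $l<u$, let $i=\lceil(l+u)/2\rceil$, and apply (C) to those edges of the subproblem that belong to $G_i$. By the last statement of Lemma 2.1, this gives the strong components of $G_i$. The edges inside them form the subproblem $[i,u]$. The other edges, after contraction, form $[l,i-1]$.

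There are $O(\log n)$ levels, and each edge appears once per level. So we obtain all $\tau(e)$ in time $m^{1+o(1)}$. Merging the ends of the edges in decreasing order of $\tau$ gives the forest that represents $\mathscr L$.

For a nonsingleton $X\in\mathscr L$, let $g(X)$ be the excess in $G[X]$ of the partition of $X$ into its children in this forest. Since $X$ is strong, $g(X)\ge0$. Put $g(X)=0$ for singletons. For $Y\in\mathscr L$, the sum of $g(X)$ over the members $X\subseteq Y$ is $x(E(Y))-|Y|+1$.

For $S\subseteq V\setminus\{r\}$, let $P_S$ consist of $V\setminus S$ and the maximal members of $\mathscr L$ contained in $S$. Splitting a strong class does not decrease the excess. So it suffices to minimize $\sigma(P_S)$ over $S\ne\emptyset$. The edges with an end in $S$ have weight $(d(S)+\operatorname{vol}(S))/2$. With $w(v)=d(\{v\})/2-1$, we therefore have

$$\sigma(P_S)=\tfrac12d(S)+w(S)-\sum\{g(X)\mid X\in\mathscr L,\ X\subseteq S\}. \tag{4.1}$$

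Build a network whose nodes are $s$, $t$, the elements of $V$, and the nonsingleton members of $\mathscr L$. Its arcs are:

- two opposite arcs of capacity $x(e)/2$ for each $e\in E$;
- $(v,t)$ of capacity $w(v)$ if $w(v)\ge0$, and $(s,v)$ of capacity $-w(v)$ otherwise;
- $(s,X)$ of capacity $g(X)$, and arcs of infinite capacity from $X$ to its children;
- $(r,t)$ of infinite capacity.

A sufficiently large, polynomially bounded number serves as infinity. Let $c_0$ be the capacity leaving $s$.

Suppose that $\{s\}\cup N$, with $s,t\notin N$, induces a cut of finite capacity, and put $S=N\cap V$. Then $r\notin S$, and every member of $\mathscr L$ in $N$ is a subset of $S$. In particular $S\neq\emptyset$ if $N\ne\emptyset$. The capacity of the cut is

$$c_0+\tfrac12d(S)+w(S)-\sum_{X\in N\setminus V}g(X)\ \ge\ c_0+\sigma(P_S)\ \ge\ c_0. \tag{4.2}$$

The first inequality is an equation if $N$ contains all members of $\mathscr L$ inside $S$.

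It remains to exclude $N=\emptyset$. For this we pass to a residual network, a device used for arboricity by Gabow (1998) and Cen et al. (2025). By (4.2), a maximum flow has value $c_0$ and saturates all arcs leaving $s$. Take its residual network and delete $s$. The capacity leaving $N$ is now the capacity in (4.2) minus $c_0$.

Add arcs of infinite capacity from $t$ to all other nodes. A global minimum directed cut is then the cut leaving a nonempty set $N$ with $t\notin N$, and $S=N\cap V$ minimizes (4.1) among nonempty sets. The network has size $O(m)$, so (A) and (B) complete the proof of Lemma 3.2. □

**5. Finding highly connected expanders.** Put $\varepsilon=1/\lceil8/\eta\rceil$, so that $\varepsilon\le\eta/8\le1/8$. The expanders given by (D) may have cuts of very small weight. We need expanders whose edge connectivity is almost $1$.

THEOREM 5.1. *For a strong graph one can find in time $m^{1+o(1)}$, with high probability, a partition $Q$ with $x(\delta(Q))\le x(E)/2$ whose classes induce $(1-3\varepsilon)$-edge connected $\phi$-expanders, where $\phi=n^{-o(1)}$.*

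We follow the scheme of Saranurak and Wang (2019): either split along a balanced sparse cut, or trim a large set until it is an expander. The new point is the objective used for trimming. In the two lemmas below, $H$ is a connected graph with node set $U$ and volume $M>0$, the functions $d$ and $\operatorname{vol}$ refer to $H$, and $\psi\le1/12$. The first lemma is a cut improvement step in the manner of Andersen and Lang (2008).

LEMMA 5.2. *With one call to each of* (D) *and* (A) *one can find a set $Z$, possibly empty, with $\operatorname{vol}(Z)\le M/2$ and $d(Z)\le4\psi\operatorname{vol}(Z)$, such that either $\operatorname{vol}(Z)\ge M/4$ or*

$$\operatorname{vol}(X)\le\frac{10L}{\psi}\,d(X)\quad\text{for all }X\subseteq U\setminus Z\text{ with }\operatorname{vol}(X)\le M/2. \tag{5.3}$$

PROOF. Apply (D). If no class has volume greater than $3M/4$, then some union of classes has volume between $M/4$ and $M/2$, and we take it as $Z$.

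Otherwise let $B$ be the large class, and let $\operatorname{vol}_B(X)$ be the volume of $X\cap B$ in $H[B]$. Then $\operatorname{vol}_B(U)\ge3M/4-\psi M\ge2M/3$. With a minimum cut, find $Z$ maximizing

$$\psi\operatorname{vol}(Z)-3\psi\operatorname{vol}_B(Z)-d(Z).$$

The maximum is nonnegative, so $d(Z)\le\psi\operatorname{vol}(Z)$ and $\operatorname{vol}_B(Z)\le\operatorname{vol}(Z)/3$. Since $\operatorname{vol}(Z)-\operatorname{vol}_B(Z)\le M/3$, we get $\operatorname{vol}(Z)\le M/2$.

Let $X$ be as in (5.3). Comparing $Z$ with $Z\cup X$ gives

$$\psi\operatorname{vol}(X)\le d(X)+3\psi\operatorname{vol}_B(X).$$

Also $\operatorname{vol}_B(U\setminus X)\ge M/6\ge\operatorname{vol}_B(X)/3$. As $H[B]$ is a $(\psi/L)$-expander, it follows that $\operatorname{vol}_B(X)\le3L\,d(X)/\psi$. These two bounds imply (5.3). □

Put $\zeta=\varepsilon/(2000L)$ and $\phi=\varepsilon\psi/(30L)$.

LEMMA 5.4. *Let $H$ be $\theta$-strong, with $1/2\le\theta\le1$. Suppose that the set $Z$ of Lemma 5.2 is nonempty and $\operatorname{vol}(Z)<\zeta M$. With one call to each of* (C) *and* (A) *one can find $K\subseteq U\setminus Z$ such that $\operatorname{vol}(K)\ge M/2$, $d(K)\le\psi M$, and $H[K]$ is a $(\theta-2\varepsilon)$-edge connected $\phi$-expander.*

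PROOF. Compute $\rho$ in $H$, and let $y(e)$ be $\theta x(e)/\rho(e)$ rounded down to a multiple of $1/m$. Since $\rho(e)\ge\theta$, we have $y\le x$. Define

$$f(X)=\theta|X|-y(E(X)).$$

The ideal loads lie in the spanning tree polytope. Hence $f(X)\ge\theta$ for $X\ne\emptyset$, and $f(U)\le\theta+1\le2$. For disjoint sets we have $f(X\cup Y)=f(X)+f(Y)-y(X:Y)$.

Put $A=U\setminus Z$ and $\mu=\varepsilon\psi/(20L)$. Choose $K\subseteq A$ to minimize

$$\Phi(K)=f(K)+\varepsilon\,d(K)+\mu\operatorname{vol}(A\setminus K).$$

The function $f$ is a modular function plus half the cut function of $y$, so this is a minimum cut problem.

We have $f(A)\le2+d(Z)$ and $d(Z)\ge\theta\ge1/2$. Therefore

$$\varepsilon\,d(K)+\mu\operatorname{vol}(A\setminus K)\le\Phi(A)\le6\,d(Z)\le24\psi\zeta M.$$

This gives $d(K)\le\psi M$ and $\operatorname{vol}(A\setminus K)\le M/4$, so $\operatorname{vol}(K)\ge M/2$.

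Now take a cut of $H[K]$, and let $X$ be its side of smaller volume in $H$. Put $\alpha=x(X:K\setminus X)$ and $\beta=x(X:U\setminus K)$. By (5.3), $\mu\operatorname{vol}(X)\le\varepsilon(\alpha+\beta)/2$. Thus

$$0\le\Phi(K\setminus X)-\Phi(K)\le(\alpha-\theta)+\varepsilon(\alpha-\beta)+\tfrac12\varepsilon(\alpha+\beta),$$

that is,

$$(1+\tfrac32\varepsilon)\,\alpha\ge\theta+\tfrac12\varepsilon\beta.$$

It follows that $\alpha\ge\theta-2\varepsilon$ and $\alpha+\beta\le3\alpha/\varepsilon$. The second bound and (5.3) give $\operatorname{vol}(X)\le\alpha/\phi$. Volumes in $H[K]$ are no larger than in $H$, so $H[K]$ is a $\phi$-expander. □

PROOF OF THEOREM 5.1. Let $M_0$ be the volume of the given graph. Choose an integer $D=n^{o(1)}$ with $D>\zeta^{-1}\ln M_0$. Put $\psi=\varepsilon/(8D^2)$ and $\theta_j=1-j\varepsilon/D$. Notice that $\zeta$ and $D$ do not depend on $\psi$. The procedure below receives a $\theta_j$-strong induced subgraph $H$ at depth $j$. It starts with the whole graph at depth $0$.

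**Algorithm 2.**

Step 0. If $H$ has one node, output it and return. Otherwise find $Z$ by Lemma 5.2. If $Z=\emptyset$, output $U$ and return.

Step 1. If $\operatorname{vol}(Z)\ge\zeta M$, apply the procedure to the $\theta_{j+1}$-strong components of $H[Z]$ and of $H[U\setminus Z]$, and return.

Step 2. Otherwise find $K$ by Lemma 5.4 and output it. Apply the procedure to the $\theta_{j+1}$-strong components of $H[U\setminus K]$.

Each recursive call has volume at most $(1-\zeta)M$. A graph at depth $D$ would have volume less than $1$ and be $\frac12$-strong, so it would be a single node. Thus the depth is at most $D$, and $\theta_j\ge1-\varepsilon$ throughout. By (5.3) and Lemma 5.4, every set in the output has the required properties. The graphs at each depth are disjoint, so the running time is $m^{1+o(1)}$.

It remains to bound the weight that is cut. A call that reaches Step 1 first divides $U$ along a cut of weight at most $2\psi M$. It then refines this division to a partition $R$ of $U$. By (2.2), and because $H$ is $\theta_j$-strong,

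$$x(\delta(R))\le2\psi M+\theta_{j+1}(|R|-2)\le2\psi M+\frac{\theta_{j+1}}{\theta_j}\,x(\delta(R)).$$

Hence $x(\delta(R))\le2\psi MD/\varepsilon$. The sum over all calls is at most $2\psi M_0D^2/\varepsilon=M_0/4=x(E)/2$. □

**6. Ordering the nodes.** Apply Theorem 5.1, contract the classes, and repeat. The graph stays strong, and its total weight is at least halved each time. So we reach a single node after $h=O(\log n)$ rounds. The same $\phi$ serves for all rounds. This is an expander hierarchy, as in Goranci et al. (2021), with an additional guarantee on edge connectivity. Its construction is the preprocessing of Theorem 3.3.

We regard each node of a contracted graph as a subset of $V$. If $Z$ was formed by contracting a class, the subgraph induced by that class is the *cell* of $Z$. Each edge of $G$ belongs to exactly one cell.

Give every edge $e$ an independent exponential random variable of rate $x(e)$, called its *clock*. The ordering is the list produced by VISIT$(V,r)$.

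**Algorithm 3.** VISIT$(Z,v)$, where $v\in Z$.

Step 0. If $Z=\{v\}$, append $v$ to the list and return.

Step 1. Call VISIT$(Y,v)$ for the node $Y$ of the cell of $Z$ that contains $v$.

Step 2. While the cell has an unvisited node, choose the edge of the cell with the smallest clock among those joining a visited node to an unvisited one. Call VISIT$(Y',v')$, where $Y'$ is the unvisited node and $v'\in Y'$ is the end of this edge in $G$.

Thus we run Prim's algorithm in each cell. Only the relative order of the clocks matters, and it can be generated by weighted sampling without replacement. The time is $m^{1+o(1)}$. Nalam and Saranurak (2023) used a random growth process of this kind to find local cuts.

We need to show that, until a given set is exposed, the cells that meet it use only clocks of size $o(\log n)$. Let $k$ be a multiple of $4$ of order $\log n$, with a sufficiently large constant factor depending on $\varepsilon$ and on the bound for the weights. Put

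$$C=\frac{10}{\varepsilon}\ln\frac{2k}{\phi}=o(\log n).$$

We may assume that $n$ is large, so that $C\le k$ and $k\ge8h$.

LEMMA 6.1. *Let $H$ be a cell, $u$ one of its nodes, and $N$ a nonempty set of its other nodes. Let $R$ be the set of nodes reachable from $u$ in $H-N$ along edges with clock at most $C$. Then $x(R:N)\ge1-7\varepsilon$ with probability at least $1-1/(4h)$.*

PROOF. Contract $N$ to a node $t$. The resulting graph $H'$ is still a $(1-3\varepsilon)$-edge connected $\phi$-expander. Regard the clock of $e$ as the first point of a Poisson process of rate $x(e)$. Let $J$ be the multigraph that has one copy of each edge $e$ of $H'$ for each of its points in $[0,k]$. Call a copy *late* if its point is greater than $C$. Given $J$, the copies are late independently, each with probability $1-C/k$.

At most $n^{O(z)}$ cuts of $H'$ have weight at most $z$ times the minimum. As in Karger (1999), the Chernoff bound then shows that, with probability at least $1-n^{-2}$,

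$$(1-\varepsilon)k\,d(X)\le|\delta_J(X)|\le2k\,d(X)\quad\text{for all }X. \tag{6.2}$$

The set $R$ is independent of the points on the edges incident with $t$. So, given any $R$ with $x(R:N)<1-7\varepsilon$, with probability at least $1-n^{-2}$ at most $(1-6\varepsilon)k$ edges of $J$ join $R$ to $t$. All other edges of $\delta_J(R)$ are late.

Call an inclusionwise minimal $u$–$t$ cut of $J$ *bad* if at most $(1-6\varepsilon)k$ of its edges are incident with $t$, and all its other edges are late. Since $\delta_J(R)$ contains a minimal $u$–$t$ cut, and $2n^{-2}+1/k\le1/(4h)$, it suffices to prove the following: for each $J$ satisfying (6.2), a bad cut exists with probability at most $1/k$.

Every cut of $J$ has at least $(1-4\varepsilon)k\ge k/2$ edges. For an integer $z\ge1$, consider the minimal $u$–$t$ cuts with $j$ edges, where $(z-1)k<j\le zk$. Then $j\ge zk/2$. If such a cut has at most $(1-6\varepsilon)k$ edges incident with $t$, it has at least $2\varepsilon j\ge\varepsilon zk$ other edges. So it is bad with probability at most $e^{-\varepsilon Cz}$.

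We count these cuts by a local version of the tree packing argument of Karger (2000). By the theorem of Nash-Williams (1961) and Tutte (1961), we can fix $k/4$ edge-disjoint spanning trees of $J$. One of them, $T$, has at most $4z$ edges in the given cut. By (6.2), the cut has weight at most $2z$ in $H'$. By expansion, one of its sides $Y$ has volume at most $2z/\phi$. By (6.2) again, at most $4zk/\phi$ edges of $J$ have an end in $Y$.

The forest $T[Y]$ has at most $4z$ components. The graph $J[Y]$ is connected, because the cut is minimal. So fewer than $4z$ edges of $J[Y]$ suffice to connect these components. *Mark* those edges, and also the edges of $T$ in the cut.

Now start from whichever of $u,t$ lies in $Y$. Scan the edges incident with the nodes reached so far, each once, according to a fixed rule. Traverse an edge if it is an unmarked edge of $T$, or a marked edge outside $T$. This reaches exactly $Y$, after at most $4zk/\phi$ scans. Therefore $Y$ is determined by the starting node, the tree, and the positions of at most $8z$ marks in the scan. The number of cuts is at most

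$$2\cdot\frac k4\cdot\Big(\frac{e\cdot4zk/\phi}{8z}\Big)^{8z}\le\Big(\frac{2k}{\phi}\Big)^{9z}.$$

Hence a bad cut exists with probability at most

$$\sum_{z\ge1}\Big(\frac{2k}\phi\Big)^{9z}e^{-\varepsilon Cz}=\sum_{z\ge1}\Big(\frac{\phi}{2k}\Big)^z\le\frac1k.\qquad\square$$

PROOF OF THEOREM 3.3. Fix $S$. For the analysis, consider a *restricted run* of Algorithm 3, with three changes:

- It never chooses an edge of $\delta(S)$.
- It *stops* as soon as the set $W$ of listed nodes satisfies $x(W:S)>1-\eta$.
- It *fails* if it has to choose an edge in the cell of a set that meets $S$, and no permitted edge has clock at most $C$.

The restricted run does not depend on the clocks of $\delta(S)$. Each listed node other than $r$ is joined by a chosen edge to an earlier one, so no node of $S$ is ever listed. Consequently a call on a set that meets $S$ never returns. These calls are therefore nested, there are at most $h$ of them, and the run either stops or fails.

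We claim that it fails with probability at most $1/2$. Condition on the history up to the start of a call VISIT$(Z,v)$ with $Z\cap S\ne\emptyset$. The clocks in the cell of $Z$ have not yet been examined. Let $N$ be the set of nodes of this cell that meet $S$, and let $u$ be the node containing $v$. If $u\in N$, no edge is ever chosen in this cell. Otherwise define $R$ as in Lemma 6.1. Let $F$ be the set of edges of the cell between $R$ and $N$ that are not in $\delta(S)$.

Suppose that the run fails in this cell. At that moment every node of $R$ has been visited, and no node of $N$ has. So all edges of $F$ have clocks greater than $C$. The run has not stopped, so the edges between $R$ and $N$ that are in $\delta(S)$ weigh at most $1-\eta\le1-8\varepsilon$. Hence either $x(R:N)<1-7\varepsilon$, or $x(F)\ge\varepsilon$.

The clocks of the edges entering $N$ are independent of $R$. By Lemma 6.1, the conditional probability of failing in this cell is thus at most

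$$\frac1{4h}+e^{-\varepsilon C}\le\frac1{2h}.$$

Adding over the at most $h$ calls proves the claim.

Now fix clocks outside $\delta(S)$ for which the restricted run stops. Let $W$ be its final list, and let $W'$ be $W$ without its last node. Then $x(W':S)\le1-\eta$. So, with probability at least $e^{-C}$, all edges between $W'$ and $S$ have clocks greater than $C$.

In this event the true run makes the same choices as the restricted run until $W$ has been listed. Indeed, the cell of a set disjoint from $S$ contains no edge of $\delta(S)$. In any other cell, the restricted run chooses an edge with clock at most $C$, while every competing edge of $\delta(S)$ has an end in $W'$ and so has a larger clock. Thus $W$ precedes all of $S$, and the exposure of $S$ is greater than $1-\eta$. We can take $q=e^{-C}/2=n^{-o(1)}$. □

The threshold $1-\eta$ in Theorem 3.3 cannot be replaced by $1$. Take a cycle with unit weights. In any ordering, a path that avoids $r$ and has exposure $2$ is determined by its earliest node. So fewer than $n$ of the $\binom n2$ paths avoiding $r$ have exposure greater than $1$.

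**7. Applications.** In this section the weights are polynomially bounded integers, and the algorithms are correct with high probability.

Chopra (1994) introduced the inequalities

$$x(\delta(P))\ge\lceil k/2\rceil\,|P|-1 \tag{7.1}$$

for odd $k$ and partitions with connected classes. They are valid for $k$-edge connected spanning subgraphs of outerplanar graphs when edges may be repeated. For every fixed $k$, Theorem 1.3 separates them in time $m^{1+o(1)}$ on any graph. The classes of a most violated partition are strong after division by $\lceil k/2\rceil$, and so they are connected.

Let $0\le\ell\le k$ be integers, with $k\ge1$. Frank (1980) characterized the multigraphs that have an orientation with $k$ arc-disjoint paths from a root to each node, and $\ell$ arc-disjoint paths from each node to the root. They are those in which every nontrivial partition $P$ is crossed by at least $k(|P|-1)+\ell$ edges. This is (1.1) with $a=k$, $b=\ell-k$, and multiplicities as weights. So the existence of such an orientation can be decided in time $m^{1+o(1)}$ whenever $\ell/k$ is bounded away from $1$, for all polynomially bounded $k$.

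Finally, Baïou, Barahona, and Mahjoub (2000) considered ratio objectives, among them

$$\text{minimize }\frac{x(\delta(P))}{|P|+\beta}\quad\text{subject to }|P|\ge2. \tag{7.2}$$

The value $\beta=-1$ gives the strength of the graph, and $\beta=0$ gives a minimum cut. Fix any rational $\beta>-2$. The minimum in (7.2) is less than a number $\lambda>0$ exactly when (1.1) is violated with $a=\lambda$ and $b=\beta\lambda$. Distinct values of the ratio differ by at least $n^{-O(1)}$, so binary search needs $O(\log n)$ applications of Theorem 1.3. Therefore (7.2) can be solved exactly in time $m^{1+o(1)}$ for every such $\beta$.

**References**

Andersen, R., K. J. Lang. 2008. An algorithm for improving graph partitions. *Proc. 19th ACM-SIAM Symp. Discrete Algorithms*, 651–660.

Baïou, M., F. Barahona, A. R. Mahjoub. 2000. Separation of partition inequalities. *Math. Oper. Res.* **25** 243–254.

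Barahona, F. 1992. Separating from the dominant of the spanning tree polytope. *Oper. Res. Lett.* **12** 201–203.

Cen, R., H. Fleischmann, G. Z. Li, J. Li, D. Panigrahi. 2025. Fast algorithms for graph arboricity and related problems. arXiv:2507.15598.

Chandrasekaran, K., H. Sagar. 2026. Canonical cut hierarchy in almost-linear time via reduction to max-flow. arXiv:2611.08466.

Chen, L., R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. 2022. Maximum flow and minimum-cost flow in almost-linear time. *Proc. 63rd IEEE Symp. Foundations of Computer Science*, 612–623.

Chopra, S. 1994. The $k$-edge connected spanning subgraph polyhedron. *SIAM J. Discrete Math.* **7** 245–259.

Cunningham, W. H. 1985. Optimal attack and reinforcement of a network. *J. ACM* **32** 549–561.

Fleischmann, H., J. Li, T. Saranurak, B. Wang. 2026. Directed global minimum cut in almost-linear time. arXiv:2610.10898.

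Frank, A. 1980. On the orientation of graphs. *J. Combin. Theory Ser. B* **28** 251–261.

Gabow, H. N. 1998. Algorithms for graphic polymatroids and parametric $\bar s$-sets. *J. Algorithms* **26** 48–86.

Goranci, G., H. Räcke, T. Saranurak, Z. Tan. 2021. The expander hierarchy and its applications to dynamic graph algorithms. *Proc. 32nd ACM-SIAM Symp. Discrete Algorithms*.

Karger, D. R. 1999. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.* **24** 383–413.

——. 2000. Minimum cuts in near-linear time. *J. ACM* **47** 46–76.

Li, J., T. Saranurak. 2021. Deterministic weighted expander decomposition in almost-linear time. arXiv:2106.01567.

Nalam, C., T. Saranurak. 2023. Maximal $k$-edge-connected subgraphs in weighted graphs via local random contraction. *Proc. 34th ACM-SIAM Symp. Discrete Algorithms*.

Nash-Williams, C. St. J. A. 1961. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.* **36** 445–450.

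Queyranne, M. 1998. Minimizing symmetric submodular functions. *Math. Programming* **82** 3–12.

Saranurak, T., D. Wang. 2019. Expander decomposition and pruning: Faster, stronger, and simpler. *Proc. 30th ACM-SIAM Symp. Discrete Algorithms*, 2616–2635.

Tarjan, R. E. 1983. An improved algorithm for hierarchical clustering using strong components. *Inform. Process. Lett.* **17** 37–41.

Thorup, M. 2008. Minimum $k$-way cuts via deterministic greedy tree packing. *Proc. 40th ACM Symp. Theory of Computing*, 159–166.

Tutte, W. T. 1961. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.* **36** 221–230.
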